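# A DISTRIBUTION-FREE ERROR PROCESS FOR THE TRANSFORMATION KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the quantile scale, the error of the empirical distribution function has the same law for every continuous distribution. We show that the transformation kernel density estimator, run with a smooth compactly supported kernel and geometrically decreasing bandwidths, has this property up to the order of its bias. Let $h$ be the last bandwidth, with $nh\ge C\log n$, and let the first be small but at least $h^{1/(2s+1)}$. Where $f$ is positive and $s$ times continuously differentiable, $\log(\hat f/f)$ is the sum of a nonrandom term $O(h^s)$, a process whose law is exactly free of $f$, and a remainder bounded by the product of their orders. For $f\in C^\infty$ and polynomially small $h$, the error process is thus distribution-free up to any power of $1/n$. At a point, the Kolmogorov distance to a fixed law is $O((nh)^{1/2}h^s)$, and for $h\le n^{-1/(2s+1)}$ no estimator of the same precision attains a better order. Modified estimators give versions for regular tails and, for $h=n^{-\gamma}$ with $\gamma<1/(d+4)$, for smooth positive densities on the $d$-dimensional cube.

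*Key words and phrases.* Ancillarity, equivariance, pivot, Rosenblatt transformation, transformation to uniformity.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ and distribution function $F$, and put $U_i=F(X_i)$. The empirical distribution functions $F_n$ of the $X_i$ and $G_n$ of the $U_i$ satisfy
$$F_n=G_n\circ F.\tag{1.1}$$
The $U_i$ are uniform, so the whole error process of $F_n$ can be studied, or simulated, once and for all.

The kernel density estimator (KDE) $\hat f(x;h)=\int K_h(x-y)\,dF_n(y)$, where $K_h=K(\cdot/h)/h$, has no such property. For even $K$ and smooth $f$,
$$nh\operatorname{Var}\hat f(x;h)=f(x)\int K^2-hf(x)^2+\tfrac12h^2f''(x)\int u^2K(u)^2\,du+o(h^2).\tag{1.2}$$
A higher order kernel removes $f''$ from the mean, but no kernel removes it from the variance.

One remedy is to Studentize and use a limit law [Bickel and Rosenblatt (1973), Giné and Nickl (2010)]. For the maximal deviation the convergence is logarithmic [Hall (1991)]. At a point, a coverage error of order $(nh)^{-1}$ remains in general, however smooth $f$ is [Hall (1992), Calonico, Cattaneo and Farrell (2018)].

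Another is to estimate the law of the error, by the bootstrap or by a Gaussian coupling [Chernozhukov, Chetverikov and Kato (2014)]. Refinements gain a fixed number of further orders; see Beran (1987), Koike (2024) and Cattaneo, Masini and Underwood (2026).

The work closest to ours uses the quantile scale. Franguridi (2022) calibrates the kernel quantile density estimator by running it on uniform samples. His approximation is of first order: after standardization, the remainder is $n^{1/2}h^{3/2}+h+h^{-1/2}n^{-1/4}$, up to logarithms.

We study the transformation kernel density estimator (TKDE) of Ruppert and Cline (1994). It transforms the data by the current estimate of $F$, applies a KDE, and transforms back. With $\hat f_0\equiv1$,
$$\hat f_k(x)=\hat f_{k-1}(x)\int K_{h_k}\Big(\int_y^x\hat f_{k-1}\Big)\,dF_n(y),\qquad k=1,\dots,t.\tag{1.3}$$
Hössjer and Ruppert (1995), referred to below as HR, expanded $\hat f_t(x)$ at a fixed point, for fixed $t$ and bandwidths of a common order. They left the error process for later work, and they suggested that the iterates cannot converge as $t$ grows in that regime. The law of their leading stochastic term depends on $f(x)$.

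We show that the TKDE, although designed to reduce bias, provides an analogue of (1.1) for densities. Let the bandwidths decrease geometrically from a small $h_1$ to $h\le h_1^{2s+1}$, with $nh\ge C\log n$. Let $Z$ be the logarithm of the same estimator computed from $U_1,\dots,U_n$. Then, uniformly on compact subintervals of a region where $f$ is positive and $C^s$,
$$\log\frac{\hat f_t(x)}{f(x)}=b(x)+Z(F(x))+O_p\Big(h^s\sqrt{\frac{\log n}{nh}}\Big),\tag{1.4}$$
where $b=O(h^s)$ is nonrandom (Theorem 3.1).

The term $Z$ is not linearized, and its law is exactly free of $f$. In contrast with (1.2), all dependence on $f$ carries the factor $h^s$. Neither the kernel nor the ratio of the bandwidths depends on $s$. So if $f$ is infinitely differentiable, $h_1\asymp1/\log n$ and $h\asymp n^{-\gamma}$ with $0<\gamma<1$, then $O(\log n)$ iterations give
$$\log(\hat f_t/f)=Z\circ F+O_p(n^{-m})\quad\text{for every }m.\tag{1.5}$$
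We know of no earlier density estimator whose error process was shown to be distribution-free to all orders.

Section 2 lists the assumptions, and (1.4) is proved in Section 3. Section 4 determines the best possible accuracy of a pivot for $f(x)$ and shows that the TKDE attains it. Tails and multivariate densities are treated in Section 5. Section 6 contains remarks, and the technical proofs are in the Appendix.

## 2. Regularity conditions and notation

Fix an integer $s\ge1$, numbers $L>0$ and $0<q<1$, a compact interval $J\subset(0,1)$, and a compact interval $J'$ in its interior.

**ASSUMPTION 1.** There is an interval $I$ with $F(I)=J$ on which $f>0$, $\log f\in C^s$ and $|(\log f)^{(j)}|\le L$ for $0\le j\le s$. The inverse of $F$ on $I$ is denoted by $Q$.

**ASSUMPTION 2.** The kernel $K$ is an even $C^\infty$ probability density that is positive exactly on $(-1,1)$.

**ASSUMPTION 3.** The bandwidths are $h_k=h_1q^{k-1}$, $0\le k\le t$. We write $h=h_t$.

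Nothing is assumed about $f$ outside $I$. The letters $c$ and $C$ stand for sufficiently small and sufficiently large positive constants that depend only on $K,q,s,L,J,J'$.

Let $\bar f_k$ be the nonrandom functions obtained from (1.3) with $F$ in place of $F_n$. Let $Z_k$ be the logarithm of the function obtained with $G_n$ in place of $F_n$, and put $Z=Z_t$. With $B,B'$ denoting subintervals of $[0,1]$, define
$$D_n=h^{-1}\sup_{|B|\le h}\big|G_n(B)-|B|\big|.$$
For $0<y\le1$,
$$P(D_n>y)\le Ch^{-1}e^{-cnhy^2},\qquad E\sup_{B'\subset B}\big|G_n(B')-|B'|\big|^2\le C|B|/n.\tag{2.1}$$
To see this, apply Bernstein's inequality to the number $N$ of points in an interval. Given $N$, apply to these points the inequality $P(\sup_u|G_N(u)-u|>y)\le2e^{-2Ny^2}$ [Massart (1990)]. For the first bound, sum over $\lceil1/h\rceil$ equal cells.

Put $A=2/(1-q)$ and $J^*=[Ah_0,1-Ah_0]$. For a given $u_0\in J^*$ we use the windows $W_k=[u_0-Ah_k,u_0+Ah_k]$. Note that $W_{k-1}$ contains the $2h_k$-neighbourhood of $W_k$. Finally, let
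$$\|w\|_{r,k}=\max_{0\le j\le r}h_k^j\sup_{W_k}|w^{(j)}|,\qquad \Delta_k=h_k^{-1}\sup_{B\subset W_{k-1}}\big|G_n(B)-|B|\big|.$$
Cutting $B$ into pieces of length at most $h$ shows that $\Delta_k\le CD_n$.

## 3. The main result

The theorem is a deterministic statement about every sample with small $D_n$.

**THEOREM 3.1.** *Let Assumptions 1–3 hold, with $h_1\le c$ and $h\le h_1^{2s+1}$. If $D_n\le c$, then for all $x$ with $F(x)\in J'$,*
$$\log\hat f_t(x)=\log f(x)+b(x)+Z(F(x))+R(x),\tag{3.1}$$
*where $b=\log(\bar f_t/f)$ and, for $l=0,\dots,s$,*
$$|b^{(l)}(x)|\le Ch^{s-l},\qquad|Z^{(l)}(F(x))|\le CD_nh^{-l},\qquad|R^{(l)}(x)|\le CD_nh^{s-l}.\tag{3.2}$$

The proof uses the form that (1.3) takes on the quantile scale. Put
$$\ell_k=\log(Q'\cdot\hat f_k\circ Q)=\log(\hat f_k/f)\circ Q.$$
Suppose that $\ell_{k-1}\ge-1/2$ on $W_{k-1}$, and let $u\in W_k$. Since $\hat f_{k-1}\ge0$ everywhere and $2e^{-1/2}>1$, observations with $|U_i-u|>2h_k$ contribute nothing to the integral in (1.3). Hence, on $W_k$,
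$$\ell_k=\ell_{k-1}-K_{h_k}*\ell_{k-1}+N_k(\ell_{k-1}),\tag{3.3}$$
where
$$N_k(\ell)(u)=K_{h_k}*\ell(u)+\log\int_{|v-u|\le2h_k}K_{h_k}\Big(\int_v^ue^\ell\Big)\,dG_n(v).$$
The density $f$ enters (3.3) only through the initial value, and $Z_k$ obeys the same recursion with $Z_0=0$. We must therefore show that the recursion forgets its initial value.

Let $\bar N_k$ be $N_k$ with Lebesgue measure in place of $G_n$. With $\delta$ the unit mass at zero, put
$$P_{j,k}w=(\delta-K_{h_k})*\cdots*(\delta-K_{h_{j+1}})*w,\qquad P_{k,k}w=w.$$
These are the convolution products that appear in HR. The next two lemmas are proved in the Appendix.

**LEMMA 3.2.** *For $r\le s+1$ and $j\le k$, we have $\|P_{j,k}w\|_{r,k}\le Cq^{r(k-j)}\|w\|_{r,j}$. If $k-j\ge r$, then also $\|P_{j,k}w\|_{r,k}\le Ch_k^r\sup_{W_j}|w^{(r)}|$.*

**LEMMA 3.3.** *Write $N_k'(\ell)w$ for the derivative at $\ell$ in the direction $w$. Then $\bar N_k(0)=0$ and $\bar N_k'(0)=0$. If $\Delta_k$, $\|\ell\|_{s,k-1}$ and $\|\ell^*\|_{s,k-1}$ are at most $c$, then $\|N_k(0)\|_{s+1,k}\le C\Delta_k$ and*
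$$\|N_k'(\ell)w-\bar N_k'(\ell^*)w\|_{s+1,k}\le C\big(\Delta_k+\|\ell-\ell^*\|_{s,k-1}\big)\|w\|_{s,k-1}.\tag{3.4}$$
*The same holds with $\bar N_k$ in place of $N_k$ and $\Delta_k=0$.*

In particular, if $\Delta_k$ and the norms of $\ell,\ell^*$ are at most $\eta\le c$, then
$$\|N_k(\ell)-N_k(\ell^*)\|_{s+1,k}\le C\eta\|\ell-\ell^*\|_{s,k-1}.\tag{3.5}$$
The gain of one derivative is essential. It makes later steps remove the nonlinear terms faster than they remove the bias.

**LEMMA 3.4.** *Let $\ell_k$ and $\ell_k^*$, $i\le k\le t$, be generated by (3.3). Suppose that $\|\ell_i\|_{s,i}$, $\|\ell_i^*\|_{s,i}$ and all $\Delta_k$ are at most $\eta\le c$. Then*
$$\|\ell_k\|_{s,k}\le C\eta,\qquad\|\ell_k-\ell_k^*\|_{s,k}\le Cq^{s(k-i)}\|\ell_i-\ell_i^*\|_{s,i}.$$
*The same holds for the recursion with $\bar N_k$.*

The first bound also guarantees $\ell_k\ge-1/2$, so that the estimator does follow (3.3) at every step.

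**PROOF.** Iterating (3.3) gives
$$\ell_k=P_{i,k}\ell_i+\sum_{j=i+1}^kP_{j,k}N_j(\ell_{j-1}).\tag{3.6}$$
Suppose that $\|\ell_j\|_{s,j}\le C_1\eta$ for $j<k$. If $\eta$ is small enough in terms of $C_1$, Lemma 3.3 gives $\|N_j(\ell_{j-1})\|_{s+1,j}\le C\eta$ for $j\le k$, with $C$ independent of $C_1$. By Lemma 3.2, $\|\ell_k\|_{s,k}\le C_2\eta$ with $C_2$ independent of $C_1$. Taking $C_1=C_2$ proves the first bound.

Call a nonnegative sequence *admissible* if $\beta_k\ge q^{s+1/2}\beta_{k-1}$. Such a sequence satisfies
$$\sum_{j=i+1}^kq^{(s+1)(k-j)}\beta_{j-1}\le C\beta_k.\tag{3.7}$$
For $\eta\le c$, induction then gives the implication
$$e_k\le\beta_k+C\eta\sum_{j=i+1}^kq^{(s+1)(k-j)}e_{j-1}\ \text{ for all }k\ge i\quad\Longrightarrow\quad e_k\le2\beta_k.\tag{3.8}$$
By (3.5), (3.6) and Lemma 3.2, this applies to $e_k=\|\ell_k-\ell_k^*\|_{s,k}$ with $\beta_k=Cq^{s(k-i)}e_i$. □

**PROOF OF THEOREM 3.1.** Take $u_0=F(x)$. Put $b_k=\log(\bar f_k/f)\circ Q$, $r_k=\ell_k-b_k-Z_k$ and $g=\log Q'$. On $J$, the derivatives of $g$ of orders $0,\dots,s$ and those of $Q$ of orders $1,\dots,s+1$ are bounded by $C$.

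The first iterate is a KDE. On $Q(W_1)$ we therefore have $|\bar f_1-f|\le Ch_1$ and $h_1^j|\bar f_1^{(j)}|\le Ch_1$ for $1\le j\le s+1$. Integration by parts gives $h_1^j|(\hat f_1-\bar f_1)^{(j)}|\le CD_n$ for $0\le j\le s+1$. Also $Z_1=N_1(0)$. It follows that
$$\|b_1\|_{s,1}\le Ch_1,\qquad\|b_1-g\|_{s+1,1}\le C,\qquad\|r_1\|_{s+1,1}\le CD_n.\tag{3.9}$$
Let $\eta=C(h_1+D_n)$. By Lemma 3.4, the norms $\|\cdot\|_{s,k}$ of $\ell_k$ and $b_k$ are at most $C\eta$, and $\|Z_k\|_{s,k}\le CD_n$.

Apply the second part of Lemma 3.2 to $g$, and the first part to $b_1-g$. This gives
$$\|P_{1,k}b_1\|_{s,k}\le\beta_k:=C\big(h_k^s+(h_k/h_1)^{s+1/2}\big).$$
For $k\le s$ the bound holds simply because $\beta_k$ is bounded below. The sequence $\beta_k$ is admissible, and $\|\bar N_j(b_{j-1})\|_{s+1,j}\le C\eta\|b_{j-1}\|_{s,j-1}$. So (3.6) and (3.8) yield $\|b_k\|_{s,k}\le2\beta_k$.

For the remainder, drop the index $j-1$ and write
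$$N_j(\ell)-N_j(Z)-\bar N_j(b)=\big[N_j(\ell)-N_j(Z+b)\big]+\int_0^1\big[N_j'(Z+\tau b)-\bar N_j'(\tau b)\big]b\,d\tau.$$
By (3.4) and (3.5), the norm $\|\cdot\|_{s+1,j}$ of this function is at most $C\eta\|r_{j-1}\|_{s,j-1}+CD_n\beta_{j-1}$. Now (3.6), (3.7) and (3.9) give
$$\|r_k\|_{s,k}\le CD_n\beta_k+C\eta\sum_{j=2}^kq^{(s+1)(k-j)}\|r_{j-1}\|_{s,j-1}.$$
Hence $\|r_k\|_{s,k}\le CD_n\beta_k$, by (3.8). Finally, $h\le h_1^{2s+1}$ implies $\beta_t\le Ch^s$. Since $b=b_t\circ F$ and $R=r_t\circ F$, the chain rule gives (3.2). □

Nothing is lost in the rate of convergence. By (2.1), $E\max_k\Delta_k^2\le\sum_kC/(nh_k)\le C/(nh)$. Lemma 3.4 with $\eta=\max_k\Delta_k$ then shows that $Z(u)=O_p((nh)^{-1/2})$ as $nh\to\infty$, and that
$$P\big(|Z(u)|\le C(nh)^{-1/2}\big)\ge1/2\qquad\text{for }u\in J^*,\ nh\ge C.\tag{3.10}$$

## 4. The accuracy of the pivot

We now pass from (3.1) to distribution functions. Let $\rho(\cdot,\cdot)$ be the Kolmogorov distance between the laws of two random variables. For $i\le j$, put
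$$M_{ij}=\max_{U_{(i)}\le u\le U_{(j)}}|Z(u)|.$$

**THEOREM 4.1.** *Let Assumptions 1–3 hold, with $h_1\le c$, $h\le h_1^{2s+1}$ and $nh\ge C\log n$. If $F(x)$, $i/n$ and $j/n$ belong to $J'$, then*
$$\rho\big(\log(\hat f_t/f)(x),\,Z(1/2)\big)\le C(nh)^{1/2}h^s,\tag{4.1}$$
$$\rho\Big(\max_{[X_{(i)},X_{(j)}]}|\log(\hat f_t/f)|,\,M_{ij}\Big)\le C(nh\log n)^{1/2}h^s.\tag{4.2}$$
*If $f$ is replaced by $\bar f_t$ in the two ratios, both distances are at most $Ch^s\log n$.*

For this we need anticoncentration on scales far below the accuracy of a Gaussian approximation. The Appendix derives it from Lemma 3.4.

**LEMMA 4.2.** *Let Assumptions 2 and 3 hold, with $h\le ch_1$ and $nh\ge C\log n$. Put $J^{**}=[2Ah_0,1-2Ah_0]$. For all $z\in\mathbb R$, $\varepsilon>0$ and $u\in J^{**}$,*
$$P(z<Z(u)\le z+\varepsilon)\le C\varepsilon(nh)^{1/2}+Cn^{-s},$$
$$P\big(z<M_{ij}\le z+\varepsilon;\ U_{(i)},U_{(j)}\in J^{**}\big)\le C\varepsilon(nh\log n)^{1/2}+Cn^{-s}.$$

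**PROOF OF THEOREM 4.1.** Apply Theorem 3.1 on an interval slightly larger than $J'$. Outside an event of probability $Cn^{-s}\le Ch^s$, this interval contains $U_{(i)}$ and $U_{(j)}$, and $D_n\le C(\log n/(nh))^{1/2}\le c$. Use Lemma 4.2 with $\varepsilon=Ch^s$, or with $\varepsilon=Ch^s(\log n/(nh))^{1/2}$ for $\bar f_t$. This proves all the claims, with $Z(u)$, $u=F(x)$, in place of $Z(1/2)$.

Now rotate the uniform sample by $1/2-u$ modulo 1. If $D_n\le c$ for both samples, then by (3.3) the value $Z(u)$ for the first equals $Z(1/2)$ for the second. Thus $\rho(Z(u),Z(1/2))\le Cn^{-s}$. □

The order in (4.1) cannot be improved by another estimator, nor by Studentizing or randomizing. In the next theorem $\theta$ is a candidate value of $\log f(x)$. The basic example is $S(\theta)=(\log\tilde f(x)-\theta)/\sigma$, for an estimator $\tilde f$ of precision $\sigma$.

**THEOREM 4.3.** *Let $x\in J'$ and $n^{-s/(2s+1)}\le\sigma\le1$. Let $S(\theta)$ be a possibly randomized function of the sample that is nonincreasing in $\theta$. Suppose that for the uniform density on $[0,1]$, with probability at least $1/2$,*
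$$|S(0)|\le1\quad\text{and}\quad S(\theta)\le S(0)-\theta/\sigma\ \text{ for }0\le\theta\le\sigma.\tag{4.3}$$
*Then there is a density $f$ satisfying Assumption 1, with $F(x)=x$, for which the law of $S(\log f(x))$ has Kolmogorov distance at least $c\,n^{-s}\sigma^{-2s-1}$ from the law of $S(0)$ under the uniform density.*

**PROOF.** We use a two-point argument [cf. Tsybakov (2009), Chapter 2]. Take an even $\phi\in C^\infty$ supported on $[-1,1]$, with $\phi(0)=1$ and $\int\phi=0$. On $[0,1]$ let
$$f=1+\kappa H^s\phi((\cdot-x)/H),\qquad H=c_1/(n\sigma^2).$$
For small $\kappa$ and $c_1$, Assumption 1 holds, and $\theta_1=\log f(x)$ satisfies $\kappa H^s/2\le\theta_1\le\sigma$. Put $\varepsilon=\theta_1/\sigma$, and let $P_0$ refer to the uniform density.

At most $3/\varepsilon$ intervals $(z,z+\varepsilon]$ are needed to cover $[-1,1]$. For one of them, the event that (4.3) holds and $z<S(0)\le z+\varepsilon$ has probability at least $\varepsilon/6$. On this event $S(\theta_1)\le z$. By monotonicity,
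$$P_0(S(\theta_1)\le z)\ge P_0(S(0)\le z)+\varepsilon/6.$$
The total variation distance between the two laws of the sample is at most
$$\Big(n\int_0^1(f-1)^2\Big)^{1/2}\le C\theta_1(nH)^{1/2}=Cc_1^{1/2}\varepsilon,$$
with $C$ independent of $c_1$. For small $c_1$, the Kolmogorov distance is therefore at least $\varepsilon/12\ge cn^{-s}\sigma^{-2s-1}$. □

Take $h=C/(n\sigma^2)$ in (3.10) and (4.1). We conclude that, for large $n$ and $n^{-s/(2s+1)}\le\sigma\le c(\log n)^{-1/2}$, the smallest worst-case error of a pivot satisfying the conditions of Theorem 4.3 has the exact order $n^{-s}\sigma^{-2s-1}$. The TKDE attains it throughout this range.

## 5. Tails and higher dimensions

Suppose now that $F$ maps an open interval onto $(0,1)$, that $f$ is positive and $C^s$ there, and that $Q=F^{-1}$ satisfies
$$|(\log Q')^{(j)}(u)|\le L\min(u,1-u)^{-j},\qquad1\le j\le s.\tag{5.1}$$
For $j=1$ this is the condition of Csörgő and Révész (1978). It holds for every $s$ for the exponential, Pareto, logistic and Cauchy laws, whose quantile functions are explicit. It also holds for the normal law, since there $(1-u)\,d/du=m(x)\,d/dx$, where Mills' ratio satisfies $m^{(j)}(x)=O(x^{-1-j})$ as $x\to\infty$.

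To reach the tails we start from the smoothed quantile function of Parzen (1979). Let $Q_n(v)=X_{(\lceil nv\rceil)}$, with the index truncated to $\{1,\dots,n\}$, and let $\check Q=K_{h_0}*Q_n$. Take as $\hat f_0$ the density whose quantile function is $\check Q$ on $[0,1]$. This is well defined when $nh_0>1$. The process $Z$ is unchanged.

**THEOREM 5.1.** *Assume (5.1) and Assumptions 2 and 3, and use the start just described. There is a constant $C_0$ such that, if $D_n\le c$,*
$$|\log(\hat f_t/f)(x)-Z(F(x))|\le C(h/h_1)^s\qquad\text{whenever }C_0h_1\le F(x)\le1-C_0h_1.$$
*If $h\le ch_1$, $nh\ge C\log n$ and $Cnh_1\le i\le j\le n-Cnh_1$, the distance in (4.2) is at most $C(nh\log n)^{1/2}(h/h_1)^s$.*

For example, take $h_1\asymp n^{\epsilon-1}$ and $h\asymp n^{\epsilon/2-1}$, with $0<\epsilon<1$. If (5.1) holds for every $s$, then (1.5) holds over the range of all but $O(n^\epsilon)$ extreme observations.

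**PROOF.** Let $u_0\in[\Lambda h_0,1-\Lambda h_0]$, with $\Lambda$ a large constant. Put $v_0=G_n(u_0)$ and $\eta=\Lambda^{-1}+D_n$. We have
$$|G_n(u)-u|\le D_n(\min(u,1-u)+h),\tag{5.2}$$
so $v_0$ is at least $\Lambda h_0/2$ away from 0 and 1. Define
$$a(z)=\frac{Q(u_0+h_0z)-Q(u_0)}{h_0Q'(u_0)},\qquad\check a(z)=\frac{\check Q(v_0+h_0z)-Q(u_0)}{h_0Q'(u_0)}.$$
By (5.1), $a$ is within $C\eta$ of the identity in $C^{s+1}[-A-3,A+3]$. Moreover, $Q_n=Q\circ G_n^{-1}$, and
$$|G_n^{-1}(v_0+h_0z)-u_0-h_0z|\le CD_nh_0\qquad\text{for }|z|\le A+2.$$
Thus $\check a$ is the convolution of $K$ with a function that is within $C\eta$ of the identity on $[-A-2,A+2]$. As $K$ is smooth and even, $\check a$ is within $C\eta$ of the identity in $C^{s+1}[-A-1,A+1]$.

Since $\ell_0(u_0+h_0z)=\log(\check a^{-1}\circ a)'(z)$, we get $\|\ell_0\|_{s,0}\le C\eta$. Lemma 3.4, with $\ell_k^*=Z_k$, proves the first claim. The second follows from (2.1), (5.2) and Lemma 4.2. □

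We turn to densities on $\Omega=[0,1]^d$. For a positive density $p\in C^s(\Omega)$, let $T_p$ be the transformation of Rosenblatt (1952). Its $j$th coordinate is the conditional distribution function of $x_j$ given $x_1,\dots,x_{j-1}$. It is the unique increasing triangular diffeomorphism of $\Omega$ that carries $p$ to the uniform density.

Density estimation by such maps, and by repeated transformation to uniformity, has been studied by Wang and Marzouk (2022) and by Inouye and Ravikumar (2018), respectively. The property we use is that these maps form a group.

Let $\mathcal K_h(y,z)$ be a smooth kernel on $\Omega^2$ that vanishes for $|y-z|_\infty>h$ and satisfies $|\partial^\alpha\mathcal K_h|\le C_\alpha h^{-d-|\alpha|}$. We require that the operator $\mathcal K_hw=\int_\Omega\mathcal K_h(\cdot,z)w(z)\,dz$ reproduce polynomials of degree less than $s$. Products of local polynomial kernels with weight $K$ have these properties. Put $\hat f_0\equiv1$ and
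$$\hat f_k(x)\propto\hat f_{k-1}(x)\sum_{i=1}^n\mathcal K_{h_k}\big(T_{\hat f_{k-1}}(x),T_{\hat f_{k-1}}(X_i)\big),\tag{5.3}$$
normalized to have integral 1. If the right side is not strictly positive, put $\hat f_k=\hat f_{k-1}$. Let $\xi_k$ be the same estimator computed from the uniform variables $U_i=T_f(X_i)$.

**THEOREM 5.2.** *Let $s\ge\max(3,d)$ and $h=n^{-\gamma}$, with $0<\gamma<1/(d+4)$. Let $h_k=h^{(k+4)/(t+4)}$, where $t\ge t_0(d,s,\gamma)$ is fixed. For large $n$ there is a set $E\subset\Omega^n$, of measure at least $1-n^{-s}$, with the following property. If $\|\log f\|_{C^s(\Omega)}\le L$ and $(U_1,\dots,U_n)\in E$, then*
$$\sup_\Omega\big|\log(\hat f_t/f)-\log\xi_t\circ T_f\big|+\sup_\Omega\big|T_{\hat f_t}-T_{\xi_t}\circ T_f\big|\le Ch^s,\tag{5.4}$$
*and $\sup|\xi_t-1|\le C(\log n/(nh^d))^{1/2}$. Here $C$ depends only on $d,s,L,\gamma,t$ and the kernel.*

**COROLLARY 5.3.** *Under the conditions of Theorem 5.2, the following hold.*

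(a) *On $E$, each of*
$$\sup|\log(\hat f_t/f)|,\qquad\int|\hat f_t-f|,\qquad\int f\log(f/\hat f_t),\qquad\sup|T_{\hat f_t}-T_f|$$
*is within $Ch^s$ of a variable whose law does not depend on $f$. The last is the Kolmogorov–Smirnov error of the conditional distribution functions.*

(b) $\rho\big(\sup|\log(\hat f_t/f)|,\ \sup|\log\xi_t|\big)\le C(n\log n)^{1/2}h^s$.

(c) *Round the residuals $T_{\hat f_t}(X_1),\dots,T_{\hat f_t}(X_n)$ to a grid of mesh $\varepsilon\le1$ with an independent uniform offset. Their joint law is within $Cnh^s/\varepsilon$, in total variation, of a law that does not depend on $f$.*

Both results are proved in the Appendix. For $\log f\in C^\infty(\Omega)$ and polynomially small $\varepsilon$, the bounds in (5.4) and in the corollary fall below any prescribed power of $1/n$ when $s$ and $t$ are chosen large.

## 6. Further remarks

**REMARK 6.1.** The regime of HR does not give a pivot, even to first order. By their Theorem 3.1 and Remark 4.2, the asymptotic variance of $\hat f_t(x)/f(x)$ is $n^{-1}\int\kappa^2$, where
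$$\delta-\kappa=(\delta-K_{h_1f(x)})*(\delta-K_{h_2})*\cdots*(\delta-K_{h_t}).$$
This is unbounded as a function of $f(x)$. With decreasing bandwidths, the noise of the first step is smooth on the later scales and is removed like a bias. Smoothing on shrinking scales to solve a nonlinear equation is familiar from Moser (1961).

**REMARK 6.2.** Theorem 3.1 says that the TKDE is nearly equivariant under smooth increasing changes of the measurement scale. Exact equivariance is impossible, since some such change fixes every observation and alters the estimated density.

**REMARK 6.3.** Theorem 5.2 splits the data into an estimate with a nearly pivotal error and a nearly ancillary set of residuals. This parallels the decomposition of Fisher (1934) for location and scale families. By Corollary 5.3(c), any test based on the rounded residuals, however irregular, can be calibrated on uniform samples. An example is a search for narrow peaks over an unknown smooth background.

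**REMARK 6.4.** If $z_\alpha$ is the upper $\alpha$ point of $M_{ij}$, then $\hat f_te^{\pm z_\alpha}$ is a confidence band on $[X_{(i)},X_{(j)}]$ whose coverage error obeys the bound in (4.2). The value $z_\alpha$ can be tabulated before the data are seen. A band for $f$ requires undersmoothing, while a band for $\bar f_t$ does not. Theorem 4.3 concerns whole distribution functions, and it does not exclude cancellation in a particular two-sided interval.

**REMARK 6.5.** Independence is not used in Theorem 3.1. For dependent observations with common density $f$, the expansion holds whenever $D_n\le c$, and the law of $Z$ depends only on their copula. We have not evaluated the constants in any of the results, and we make no claim about small samples.

## APPENDIX

**PROOF OF LEMMA 3.2.** Let $\nu_m$ be the convolution of the measures $\delta-K_{q^{-i}}$, $0\le i<m$, and let $a_m$ be its total variation. We have $\nu_{m+1}=\nu_m-\nu_m*K_{q^{-m}}$, and $\nu_m$ is the convolution of $\delta-K$ with a dilate of $\nu_{m-1}$. Since $\|(\delta-K)*K_{q^{-m}}\|_1\le q^m\|K'\|_1$,
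$$a_{m+1}\le a_m+q^m\|K'\|_1a_{m-1}.$$
Hence $\sup_ma_m\le2\prod_m(1+q^m\|K'\|_1)<\infty$. By dilation, all $P_{j,k}$ are uniformly bounded from $C(W_j)$ to $C(W_k)$.

Let $l\le r\le k-j$. Apply the inequality $|w-K_h*w|\le h\sup|w'|$ to the last $r-l$ factors of $P_{j,k}w^{(l)}$. Their bandwidths are at most $q^{-r}h_k$, so
$$\sup_{W_k}|(P_{j,k}w)^{(l)}|\le Ch_k^{r-l}\sup_{W_j}|w^{(r)}|.$$
This proves both claims when $k-j\ge r$. For $k-j<r$, the first claim follows from boundedness. □

**PROOF OF LEMMA 3.3.** Rescale length and mass so that $h_k=1$, and write $\|w\|=\|w\|_{s,k-1}$. Put $\zeta=\int_v^ue^\ell$ and $\dot\zeta=\int_v^ue^\ell w$. With integrals over $|v-u|\le2$, let
$$Y(u)=\int K(\zeta)\,dG_n(v),\qquad\dot Y(u)=\int K'(\zeta)\dot\zeta\,dG_n(v).$$
Then $N_k(\ell)=K*\ell+\log Y$ and $N_k'(\ell)w=K*w+\dot Y/Y$.

Both integrands vanish near $|v-u|=2$. Each of $\zeta$ and $\dot\zeta$ has the form $\varphi(u)-\varphi(v)$ with $\varphi\in C^{s+1}$. Consequently the derivatives $\partial_u^j\partial_v^i$, for $j\le s+1$ and $i\le1$, of the two integrands are bounded by $C$ and $C\|w\|$, respectively. They are Lipschitz in $\ell$ with the same constants.

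By integration by parts in $v$, replacing $G_n$ by Lebesgue measure changes $Y$ and $\dot Y$ by at most $C\Delta_k$ and $C\Delta_k\|w\|$ in $C^{s+1}$. Replacing $\ell$ by $\ell^*$ then changes them by at most $C\|\ell-\ell^*\|$ and $C\|\ell-\ell^*\|\,\|w\|$. For Lebesgue measure and $\ell=0$ we have $Y=1$. So $Y\ge1/2$ under the hypotheses, and the stated inequalities follow.

Finally, $\int K(\zeta)e^{\ell(v)}\,dv=1$ for all small $\ell$. Differentiating at $\ell=0$ gives $\dot Y=-K*w$ for Lebesgue measure. Hence $\bar N_k'(0)=0$. □

**PROOF OF LEMMA 4.2.** We display the dependence on the sample $\mathbf u\in(0,1)^n$, and let maps act on $\mathbf u$ coordinatewise.

*Step 1. A local dilation shifts $Z$.* Fix $\chi\in C^\infty$, supported on $[-1,1]$, with $\chi(z)=z$ for $|z|\le1/2$. Let $H=\Lambda h$, where $\Lambda\ge4$ is a constant chosen below. As $h\le ch_1$, we may assume that $H\le h_0$. For $[a-H,a+H]\subset J^*$, let $\psi_\lambda$ be the flow of $V_a(u)=H\chi((u-a)/H)$. We claim that, for $D_n(\mathbf u)\le c$, $|\lambda|\le c$ and $u\in J^*$,
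$$\big|Z(\psi_\lambda u;\psi_\lambda\mathbf u)+\log\psi_\lambda'(u)-Z(u;\mathbf u)\big|\le|\lambda|/4.\tag{A.1}$$

Indeed, the derivation of (3.3) applies to the sample $\psi_\lambda\mathbf u$ with $Q=\psi_\lambda$. Its initial value $\ell_0=\log\psi_\lambda'$ satisfies $\|\ell_0\|_{1,0}\le C|\lambda|h_0/H$. When this is at most $c$, Lemma 3.4 with $s=1$ bounds the left side of (A.1) by
$$C(h/h_0)|\lambda|h_0/H=C|\lambda|/\Lambda.$$
Choose $\Lambda$ so that this is at most $|\lambda|/4$. For larger $|\lambda|\le c$, divide the flow into short pieces and add the bounds. This is allowed because $D_n(\psi_\lambda\mathbf u)\le2D_n(\mathbf u)+C|\lambda|$.

Note also that $\log\psi_\lambda'(u)=\lambda$ for $|u-a|\le h$.

*Step 2. One point.* We may assume that $2\varepsilon\le c$. Take $a=u$ and $\lambda=2\varepsilon$, so that $\psi_\lambda u=u$. By (A.1) and (2.1),
$$P(Z(u;\mathbf U)\le z+\varepsilon)\le P(Z(u;\psi_\lambda\mathbf U)\le z)+Cn^{-s}.$$
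The density of $\psi_\lambda U_1$ differs from 1 by $O(\lambda)$, and only on an interval of length $2H$. So the laws of $\mathbf U$ and $\psi_\lambda\mathbf U$ are within $C\varepsilon(nh)^{1/2}$ in total variation. This proves the first bound.

*Step 3. The maximum.* We sweep out nearly disjoint copies of the event, in the spirit of Nazarov (2003). Let $a$ range over the points of $h\mathbb Z$ within $h$ of $J^{**}$. Call $\mathbf u$ *good* if $D_n\le c$ and
$$\Big|\sum_lV_a'(u_l)\Big|\le C(nh\log n)^{1/2}\quad\text{for all }a.$$
By Bernstein's inequality, this fails with probability at most $Cn^{-s}$. Put $\lambda_0=c(nh\log n)^{-1/2}$. At a good sample, and for $|\lambda|\le\lambda_0$, the logarithm of the Jacobian of $\mathbf u\mapsto\psi_\lambda\mathbf u$ is
$$\lambda\sum_lV_a'(u_l)+O(\lambda^2nH)=O(1).\tag{A.2}$$

Let $\mathcal A_{a,\pm}$ consist of the good samples in the event under study for which $\pm Z(u)=M_{ij}$ at some $u\in[u_{(i)},u_{(j)}]$ with $|u-a|\le h$. These sets cover the good part of the event. Apply $\psi_{\mp\lambda}$, with $0<\lambda\le\lambda_0$, to a sample in $\mathcal A_{a,\pm}$. The interval $[u_{(i)},u_{(j)}]$ moves with the sample. By (A.1), $M_{ij}$ increases by at least $3\lambda/4$, while $|Z|$ increases by at most $\lambda/4$ outside $[a-H,a+H]$.

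Consider the sets $\psi_{\mp2m\varepsilon}\mathcal A_{a,\pm}$ for $1\le m\le N=\lfloor\lambda_0/(2\varepsilon)\rfloor$. For fixed $(a,\pm)$ they are disjoint, since otherwise two members of $\mathcal A_{a,\pm}$ would have values of $M_{ij}$ differing by at least $3\varepsilon/2$. On each of them, every maximizer of $|Z|$ is within $H$ of $a$. So no sample belongs to more than $2(2\Lambda+1)$ of these sets. By (A.2),
$$N\sum_{a,\pm}P(\mathcal A_{a,\pm})\le C.$$
This proves the second bound if $N\ge1$. If $N=0$ the bound is trivial. □

**PROOF OF THEOREM 5.2.** Put $\omega=h^{1/(t+4)}$, so that $h_k=\omega^{k+4}$. Define
$$\|w\|_k=\max_{|\alpha|\le s}h_k^{|\alpha|}\sup_\Omega|\partial^\alpha w|,\qquad\tau_k=\Big(\frac{\log n}{nh_k^d}\Big)^{1/2}.$$
Since $(d+4)\gamma<1$, we can choose $t_0$ so that, for large $n$,
$$\tau_1\le h_1^s,\qquad\tau_kh_k^{-2}\le\omega^s\quad(1\le k\le t).\tag{A.3}$$

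*Step 1. The set $E$.* Let $G_n$ be the empirical measure of the $U_i$. Let $E$ be the event that $|G_n(B)-|B||\le C\tau_kh_k^d$ for every $k$ and every box $B\subset\Omega$ with sides at most $h_k$. Bernstein's inequality for boxes with corners on a grid of mesh $1/n$, followed by inner and outer approximation, gives $P(E)\ge1-n^{-s}$.

Suppose that $\varphi\in C^d(\Omega)$ vanishes outside a cube of side $Ch_k$. Integrating by parts once in each coordinate gives, on $E$,
$$\Big|\int\varphi\,dG_n-\int\varphi\Big|\le C\tau_kh_k^d\max_{|\alpha|\le d}h_k^{|\alpha|}\sup|\partial^\alpha\varphi|.\tag{A.4}$$

*Step 2. The recursion.* The function $p_k=(\hat f_k/f)\circ T_f^{-1}$ is a density. By uniqueness, $T_{\hat f_k}=T_{p_k}\circ T_f$. Hence $p_k$ and $\xi_k$ obey the same recursion. As long as $Y(p)>0$, its $k$th step is
$$\Phi_k(p)=\frac{pY(p)}{\int pY(p)},\qquad Y(p)(u)=\int\mathcal K_{h_k}(T_pu,T_pv)\,dG_n(v).$$

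Let $p,p^*$ be densities within $r$ of 1 in $\|\cdot\|_k$, where $\eta=(r+\tau_k)h_k^{-2}\le c$. We claim that, on $E$, $Y(p)>0$ and
$$\|\Phi_k(1)-1\|_k\le C\tau_k,\qquad\|\Phi_k(p)-\Phi_k(p^*)\|_k\le C(\omega^s+\eta)\|p-p^*\|_{k-1}.\tag{A.5}$$

The map $p\mapsto T_p$ consists of integrations and of divisions by functions near 1. Its first two derivatives are therefore bounded in $\|\cdot\|_k$, uniformly in $h_k$. Write $T_p=\mathrm{id}+h_ka$, and let $w$ be a direction with $\int w=0$. Then $\|a\|_k\le Cr/h_k\le1$. The derivative of $a$ in the direction $w$ has norm at most $C\|w\|_k/h_k$, and it differs from its value at $p=1$ by at most $Cr\|w\|_k/h_k$.

The integrand of $Y(p)$ vanishes for $|u-v|_\infty>3h_k$. Its scaled derivatives $h_k^{|\alpha|+|\beta|}\partial_u^\alpha\partial_v^\beta$, for $|\alpha|,|\beta|\le s$, are $O(h_k^{-d})$. They differ from their values at $p=1$ by $O(h_k^{-d}r/h_k)$. For the integrand of $Y'(p)w$, both bounds are multiplied by $\|w\|_k/h_k$.

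Differentiate the identity $\int\mathcal K_{h_k}(T_pu,T_pv)p(v)\,dv=1$ at $p=1$. This shows that $Y'(1)w$ becomes $-\mathcal K_{h_k}w$ when $G_n$ is replaced by Lebesgue measure. By (A.4) and $s\ge d$,
$$\|Y(p)-1\|_k\le C(r/h_k+\tau_k),\qquad\|Y'(p)w+\mathcal K_{h_k}w\|_k\le C\eta\|w\|_k.$$
This gives positivity and, with $r=0$, the first part of (A.5). By the quotient rule,
$$\|\Phi_k'(p)w\|_k\le C\|w-\mathcal K_{h_k}w\|_k+C\eta\|w\|_k.$$
Subtract from $w$ its Taylor polynomial of degree $s-1$ at the point of evaluation, which $\mathcal K_{h_k}$ reproduces. We obtain
$$\|w-\mathcal K_{h_k}w\|_k\le Ch_k^s\max_{|\alpha|=s}\sup|\partial^\alpha w|\le C\omega^s\|w\|_{k-1}.\tag{A.6}$$
Integration along the segment from $p^*$ to $p$ completes the proof of (A.5).

*Step 3. Induction.* We show that
$$\|\xi_k-1\|_k\le C\tau_k,\qquad\|p_k-\xi_k\|_k\le Ch_k^s.\tag{A.7}$$
The first iterate is proportional to $\int\mathcal K_{h_1}(x,T_f^{-1}v)\,dG_n(v)$, and $T_f$ and its inverse are bounded in $C^s$. So (A.3), (A.4) and (A.6) give $\|\hat f_1-f\|_1\le Ch_1^s$, where $\|\cdot\|_1$ is the scaled norm above. Together with $\xi_1=\Phi_1(1)$, this gives (A.7) for $k=1$.

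For $k\ge2$, apply (A.5) with $r=C(\tau_k+h_{k-1}^s)$. Since $s\ge3$, we have $s(k+2)\ge2(k+4)$, and therefore $h_{k-1}^sh_k^{-2}\le\omega^s$. With (A.3) this gives $\eta\le C\omega^s$. Thus
$$\|p_k-\xi_k\|_k\le C\omega^sh_{k-1}^s=Ch_k^s,\qquad\|\xi_k-1\|_k\le C\omega^s\tau_{k-1}+C\tau_k.$$
The number of steps is fixed, so (A.7) holds for $k=t$. Now (5.4) follows from the Lipschitz property of $p\mapsto T_p$. □

**PROOF OF COROLLARY 5.3.** For (a), substitute $u=T_f(x)$ and use (5.4).

For (b), let $\varepsilon$ be the right side of (5.4), and put $M=\sup|\log\xi_t|$. It suffices to show that $P(z<M\le z+\varepsilon)\le C\varepsilon(n\log n)^{1/2}$ for all $z$. Let $V$ be smooth on $[0,1]$, with $V(u)=u$ for $u\le2/3$ and $V=0$ near 1. Let $\psi_\lambda$ apply the flow of $V$ to the first coordinate, where $|\lambda|\le\lambda_0=(n\log n)^{-1/2}$.

The density $f_\lambda$ of $\psi_\lambda U_1$ satisfies the hypothesis of Theorem 5.2 for large $n$. Moreover $T_{f_\lambda}=\psi_\lambda^{-1}$, and $\log f_\lambda(\psi_\lambda u)=-\lambda$ if the first coordinate of $u$ is at most $1/2$. As in (A.2), the logarithm of the Jacobian on $\Omega^n$ is bounded for all these $\lambda$, outside a set of measure $Cn^{-s}$.

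Consider the samples in $E$, outside that set, for which $z<M\le z+\varepsilon$ and $\pm\log\xi_t=M$ at some point with first coordinate at most $1/2$. By (5.4), $\psi_{\mp\lambda}$ raises $M$ by at least $\lambda-\varepsilon$. The images for $\lambda=2\varepsilon,4\varepsilon,\dots\le\lambda_0$ are therefore disjoint, and these samples have measure at most $C\varepsilon/\lambda_0$. The reflected flow handles the other half of the cube.

For (c), on $E$ the residuals are within $Ch^s$ of the points $T_{\xi_t}(U_i)$. Each of the $nd$ pairs of coordinates is rounded differently with probability at most $Ch^s/\varepsilon$. Summing these probabilities and adding $P(E^c)$ gives the claim. □
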